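# Bagged $k$-Distances with Signed Weights: The Exact AUC Regret for Every Bag Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagged $k$-distances score a point by averaging weighted nearest-neighbor distances over $B$ subsamples of size $s$. Cai, Yang, Ma and Hang (2025) proved that about $n^{1/(d+2)}$ disjoint bags give AUC regret $n^{-1/(d+2)}$, up to logarithms, for Lipschitz densities. We determine how far this trade-off between bag size and accuracy can be improved. For $d\ge2$ and all $n$, $s$ and $B$, with disjoint or resampled bags, the smallest worst-case regret attainable with fixed real weights has the exact order
$$
\min\{n,Bs\}^{-1/(d+2)}+\Big(s\cdot\min\big\{s,\ \log(e+Bs^{-2/d})\big\}\Big)^{-1/d}.
$$
With nonnegative weights, even if they are learned from an independent sample, the second term becomes $s^{-1/d}$. Negative weights thus multiply the effective size of a bag by a logarithm of the number of bags, until that size is squared. The optimal rate survives up to $n^{2/(d+2)}$ disjoint bags, and no fixed weights allow more. Under unlimited resampling, bags of size $n^{d/(2d+4)}$ are necessary and sufficient. This is the square root of the size that nonnegative weights require.

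**Keywords:** anomaly detection, weighted $k$-distances, bagging, signed weights, AUC regret, lower bounds

## 1 Introduction

Unsupervised anomaly detection ranks observations by how unusual they are, without labels. Distances to nearest neighbors are among the most widely used scores. Since neighbor search is costly on large data sets, they are often computed on small subsamples (Sugiyama and Borgwardt, 2013).

Cai et al. (2025) combined subsampling with an automatic choice of weights. Their algorithm, BRDAD, splits the data into bags, selects nonnegative weights by surrogate risk minimization (SRM), and averages the weighted $k$-distances. Their Theorem 3 bounds the AUC regret by $n^{-1/(d+2)}(\log n)^{(d+3)/(d+2)}$ for bags of size $s\asymp(n/\log n)^{(d+1)/(d+2)}$. The bag size governs the cost of building each search tree, and they observe that the saving fades as $d$ grows. This leaves open whether a better analysis or better weights would permit much smaller bags.

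Earlier work on this question falls into two groups. The first studies subsampled nearest-neighbor rules with nonnegative weights. Bags of size about $n^{d/(d+2)}$ suffice for Lipschitz regression, both under resampling (Biau et al., 2010) and under splitting (Ryu and Kim, 2022). Duan et al. (2018) study how many splits distributed classifiers tolerate. At this bag size, the nearest neighbor within one bag lies at the distance of the optimal bandwidth, which suggests a natural barrier. The second group uses negative weights to cancel bias when the target has additional smoothness (Samworth, 2012; Demirkaya et al., 2018). Lipschitz densities offer no such expansion of the bias.

We show that negative weights nevertheless cross the barrier, and we find exactly how far. Our contributions are the following.

*(i)* We construct signed weights under which the bagged score resolves distances smaller than the typical nearest-neighbor distance in a bag.

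*(ii)* We prove a matching lower bound for all fixed real weights. The weights may differ between bags, and nothing is assumed about their size, support or sum. The two bounds agree up to constants in every regime. This is our main result.

*(iii)* We obtain the exact rate for nonnegative weights, and show that BRDAD attains it for every $s$ and $B$, up to a factor $(\log s)^{1/(d+2)}$ in one term.

Section 2 defines the scores and the new weights. Section 3 states the theorems and compares them with earlier results. Section 4 presents the main ingredients of the proofs and the consequences for bag sizes. The proofs are in Section 5, and Section 6 concludes.

## 2 Methodology

### 2.1 Preliminaries

Fix $d\ge2$, $c_L>0$ and $0<\Pi\le\underline c<1<\overline c$. Let $\mathcal F$ be the class of $c_L$-Lipschitz densities on $\mathcal X=[0,1]^d$ with $\underline c\le f\le\overline c$. The data $D_n$ are i.i.d. from the law $\mathrm P$ with density $f\in\mathcal F$, and $\mathrm P_n$ is their empirical measure. Writing $f=(1-\Pi)f_0+\Pi$ gives the Huber model with uniform anomalies, as in Assumptions 1 and 2 of Cai et al. (2025).

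We write $\mathbb B(x,t)$ for the closed Euclidean ball, $V_d$ for the volume of the unit ball, $\mathcal W_s$ for the probability simplex in $\mathbb R^s$, and $\bar u=\min\{u,1-u\}$ for $u\in[0,1]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,c_L,\Pi,\underline c,\overline c$.

The AUC of a score $r$ is the probability that an anomaly scores higher than an independent normal point, with ties counted as one half. The regret is the gap to the largest possible AUC. Symmetrizing in the two points gives
$$
\mathrm{Reg}(r)=\frac1{1-\Pi}\iint\big(f(x)-f(x')\big)_+\Big(\mathbf 1\{r(x)>r(x')\}+\tfrac12\mathbf 1\{r(x)=r(x')\}\Big)\,dx\,dx'. \tag{1}
$$
The function $t\mapsto(V_dt)^{-1/d}$ decreases on $[\underline c,\overline c]$ with slope bounded away from zero. Hence, for every $\Gamma>0$,
$$
\mathrm{Reg}(r)\lesssim\int_{\mathcal X}\big|r(x)/\Gamma-(V_df(x))^{-1/d}\big|\,dx. \tag{2}
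$$

### 2.2 Bagged Weighted $k$-Distances

Let $1\le s\le n$. We consider two ways of forming $B$ bags of size $s$.

* **Disjoint bags (D).** Here $n=Bs$ and $D_n$ is split into $B$ parts, as in Cai et al. (2025). We put $G=\mathrm P$.
* **Resampled bags (R).** Each bag consists of $s$ draws with replacement from $D_n$. We put $G=\mathrm P_n$.

In both schemes, given $G$, the bags are independent samples from $G$. Let $R^b_{(i)}(x)$ be the distance from $x$ to its $i$-th nearest neighbor in bag $b$. For weights $w^1,\dots,w^B\in\mathbb R^s$, the score is
$$
r(x)=\frac1B\sum_{b=1}^B\sum_{i=1}^s w_i^b\,R^b_{(i)}(x). \tag{3}
$$

Let $Q_x^G$ be the quantile function of $|X-x|$ for $X\sim G$, and let $Q_x=Q_x^{\mathrm P}$. Given $G$, the distance $R^b_{(i)}(x)$ has the law of $Q_x^G(U_{(i)})$. Here $U_{(i)}$ is a uniform order statistic, with density and mean
$$
\beta_i(u)=s\binom{s-1}{i-1}u^{i-1}(1-u)^{s-i},\qquad v_i=\frac i{s+1}.
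$$
Therefore
$$
m_G(x):=\mathbb E[r(x)\mid G]=\int_0^1p(u)Q_x^G(u)\,du,\qquad p:=\frac1B\sum_{b,i}w_i^b\beta_i . \tag{4}
$$
We call $p$ the *profile* of the weights. With real weights it can be any polynomial of degree less than $s$. In scheme (R) we also allow $B=\infty$, which means $r=m_{\mathrm P_n}$ for a single weight vector. Throughout,
$$
N:=\min\{n,Bs\},\qquad L:=\min\big\{s,\ \log(e+Bs^{-2/d})\big\}.
$$

### 2.3 Signed Weights from the Fejér Kernel

A good profile is concentrated near $u=0$. Nonnegative weights cannot make it narrower than $\beta_1$, whose width is of order $1/s$. However, a nonnegative polynomial can have negative coefficients in the basis $(\beta_i)$.

For an integer $1\le J\le s/32$, let
$$
\Phi_J(y)=\prod_{l=1}^{J-1}\Big(1-\frac y{\sin^2(\pi l/J)}\Big),\qquad\text{so that}\qquad \Phi_J(\sin^2\theta)=\Big(\frac{\sin J\theta}{J\sin\theta}\Big)^2 .
$$
The *Fejér weights of order $J$* are the coefficients $w_i$, common to all bags, in
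$$
p_J(u):=(1-u)^{s-1-4(J-1)}\,\Phi_J\Big(\frac{su}{16J}\Big)^4=\sum_{i=1}^s w_i\beta_i(u). \tag{5}
$$
For $J=1$ they give the bagged nearest-neighbor distance. They can be rescaled to sum to one without changing the ranking.

## 3 Theoretical Results

### 3.1 The Exact Regret with Real Weights

**Theorem 1.** *In both schemes and for all $n,s,B$,*
$$
\inf_{w^1,\dots,w^B\in\mathbb R^s}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathrm{Reg}(r)\ \asymp\ N^{-1/(d+2)}+(sL)^{-1/d}.
$$
*This order is attained by a single $k$-distance or by Fejér weights.*

For disjoint bags and any fixed $\epsilon>0$, the rate is

* $n^{-1/(d+2)}$ when $s\gtrsim n^{d/(d+2)}$;
* $(s\log n)^{-1/d}$ when $\log n\le s\le n^{d/(d+2)-\epsilon}$;
* $s^{-2/d}$ when $s\le\log n$.

### 3.2 The Exact Regret with Nonnegative Weights

**Theorem 2.** *Let the weights $w^b\in\mathcal W_s$ be chosen by an arbitrary rule from an independent sample of size $N$. In both schemes, with the infimum over all such rules,*
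$$
\inf\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathrm{Reg}(r)\ \asymp\ N^{-1/(d+2)}+s^{-1/d}.
$$
*Moreover, there is a constant $C$ such that for each $s$, a single $f\in\mathcal F$ gives $\mathbb E\,\mathrm{Reg}(r)\gtrsim s^{-1/d}$ for all weights in $\mathcal W_s$ whenever $N\ge Cs^{1+2/d}$.*

BRDAD is such a rule in scheme (D). It draws an independent auxiliary bag for each $b$, so it uses $2n$ observations in our notation. Let $\overline R_i$ be the average $i$-distance of the points of this bag within the bag, each point being its own first neighbor. Then $w^b$ minimizes
$$
\sqrt{(\log s)/B}\,\|w\|_2+\sum_iw_i\overline R_i\qquad\text{over }w\in\mathcal W_s .
$$

**Theorem 3.** *For all $s\ge2$ and $B\ge1$, with $n=Bs$, BRDAD satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}(r)\lesssim\big((\log s)/n\big)^{1/(d+2)}+s^{-1/d}.
$$

### 3.3 Comments and Discussions

Theorem 3 squares, up to logarithms, the number of bags covered by Cai et al. (2025). In expectation, it also removes a factor $\log n$ from their bound. That bags of size $n^{d/(d+2)}$ suffice for a fixed $k$-distance is to be expected from Biau et al. (2010) and Ryu and Kim (2022). The lower bound $N^{-1/(d+2)}$ comes from a standard hypercube argument; see Clémençon and Robbiano (2011) for bipartite ranking. The main new content is the term $(sL)^{-1/d}$, in both directions.

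Powers of the Fejér kernel go back to Jackson's work in approximation theory. Linear estimators with large signed coefficients are known to gain a logarithmic factor in sample size for unseen species problems (Orlitsky et al., 2016; Wu and Yang, 2019), and our upper bound uses a related idea. Noshad et al. (2019) use Chebyshev polynomials to weight ensembles under smoothness assumptions.

Our lower bound does not rest on indistinguishability, since the data can tell the hard densities apart. A bound on the estimation bias would not suffice either, because a biased score can still rank correctly.

The results have three restrictions. First, the real weights in Theorem 1 may depend on $n,s,B$ and on the class, but not on the data. Second, the lower bound uses reflections that require $d\ge2$. Third, it concerns the linear form (3). Some such restriction is necessary: averaging $\min\{R_{(1)}(x),h\}$ over bags of size one is equivalent to a kernel density estimator with bandwidth $h$.

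## 4 Error and Complexity Analysis

### 4.1 Error Analysis for the Upper Bounds

The error splits into a bias, the noise of $\mathrm P_n$, and the noise of the bags.

**Proposition 4.** *Let the weights be fixed, with $p\ge0$ and $\Gamma:=\int_0^1p(u)u^{1/d}du>0$. Then*
$$
\mathbb E\int_{\mathcal X}\big|r/\Gamma-(V_df)^{-1/d}\big|\lesssim\frac{(I)+(II)+(III)}\Gamma,
$$
*where*
$$
(I)=\int_0^1p\,u^{2/d}du,\qquad (II)=\frac1{\sqrt n}\int_0^1p\,\bar u^{1/d-1/2}du,\qquad (III)=\frac1{\sqrt{Bs}}\max_b\sum_i|w_i^b|\,\bar v_i^{1/d-1/2}.
$$
*In scheme (D), the term $(II)$ can be omitted.*

**Proposition 5.** *The Fejér weights of order $J$ vanish for $i>4J-3$. For a constant $C$, they satisfy*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}(r)\lesssim(sJ)^{-1/d}+(sJ/n)^{1/2}+C^JB^{-1/2}.
$$

### 4.2 Error Analysis for the Lower Bound

We show that a score which reacts to the density very near $x$ is either noisy or reacts more strongly to the density somewhere else.

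Let $\kappa\le1/200$ be a small constant, fixed in Section 5.3, and put
$$
J=\lceil L\rceil,\qquad u_0=\frac\kappa{sJ},\qquad \varrho=u_0^{1/d},\qquad M=16(d+2)^2,\qquad q=M/2+2 .
$$
The *windows* are the following intervals:

* $u_0[1+2l/q,\,1+(2l+1)/q]$ for $0\le l<q$, each of index $1$;
* $u_0[j^2,j^2+1]$ for $2\le j\le J$, of index $j$.

Write $j(I)$ for the index of a window $I$. Define
$$
\Lambda=\varrho^{d+2}\max_I\Big(j(I)^{-M}\min_I|p|\Big),\qquad a_b=s^{-1/d}\max_i\frac{|w_i^b|}{i^2},\qquad \nu=\frac1B\Big(\sum_ba_b^2\Big)^{1/2},
$$
with $\nu=0$ if $B=\infty$. Thus $\Lambda$ measures the sensitivity away from $x$, and $\nu$ measures the size of the weights.

**Proposition 6.** *All real weights satisfy $\varrho^{d+2}\max_{[0,u_0]}|p|\lesssim\Lambda+\nu$.*

The next result shows that large weights necessarily produce noise in the ranking.

**Proposition 7.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $f\in\mathcal F$, $\nu>0$, and $x,x'\in\mathcal X$ with $|x-x'|\ge1/5$. In scheme (R), assume also that $s/n\le c_\gamma$. Then*
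$$
\mathbb P\big(|r(x)-r(x')|\le c_\gamma\nu\big)\le\gamma .
$$

The last ingredient, given in Section 5.3, is a random density built from small dipoles. Reflecting a dipole in a hyperplane through $x'$ leaves every distance to $x'$ unchanged. We can therefore alter $r(x)$ while keeping $r(x')$ fixed, however large the weights are.

### 4.3 Complexity Analysis

**Corollary 8.** *The rate $n^{-1/(d+2)}$ is attainable if and only if $s$ is at least of the following order.*

| Bags | Nonnegative weights | Real weights |
|---|---|---|
| disjoint | $n^{d/(d+2)}$ | $n^{d/(d+2)}$ |
| resampled, $B\asymp n^t$ with fixed $t>2/(d+2)$ | $n^{d/(d+2)}$ | $n^{d/(d+2)}/\log n$ |
| resampled, $B=\infty$ | $n^{d/(d+2)}$ | $n^{d/(2d+4)}$ |

For disjoint bags, put $y=Bs^{-2/d}$. Then $n^{-1/(d+2)}=s^{-1/d}y^{-1/(d+2)}$, while $(sL)^{-1/d}\ge s^{-1/d}\log(e+y)^{-1/d}$. The optimal rate therefore forces $y\lesssim1$, that is, $B\lesssim n^{2/(d+2)}$. The other entries follow by substitution in Theorems 1 and 2.

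Thus the fading gain observed by Cai et al. (2025) is inherent in splitting. Under resampling, signed weights permit smaller bags, but Theorem 1 shows that the number of bags must grow exponentially in the factor saved.

## 5 Proofs

### 5.1 Proofs Related to Section 4.1

We use the standard fact that $\mathbb EU_{(i)}^t\asymp(i/s)^t$ for fixed $t>-1$.

**Lemma 9.** *Uniformly in $f\in\mathcal F$, $x\in\mathcal X$, $u\in(0,1)$ and $i\le s$,*
$$
Q_x(u)\asymp u^{1/d},\qquad\int_{\mathcal X}\Big|Q_x(u)-\Big(\frac u{V_df(x)}\Big)^{1/d}\Big|\,dx\lesssim u^{2/d}, \tag{6}
$$
$$
\mathbb E\big(Q_x^G(u)-Q_x(u)\big)^2\lesssim\bar u^{2/d-1}/n, \tag{7}
$$
$$
\mathbb E\big(R^b_{(i)}(x)-Q_x(v_i)\big)^2\lesssim\bar v_i^{2/d-1}/s\lesssim s^{-2/d}. \tag{8}
$$

**Proof.** Let $F_x(t)=\mathrm P(\mathbb B(x,t))$. Then $F_x(t)\asymp t^d$ for $t\le\sqrt d$. If the ball lies in $\mathcal X$, then $F_x(t)=V_df(x)t^d(1+O(t))$. So the integrand in (6) is $O(u^{2/d})$ outside a boundary layer of volume $O(u^{1/d})$, and it is $O(u^{1/d})$ in that layer. This proves (6).

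The relative isoperimetric inequality states that a subset of the cube of volume $v$ has boundary area $\gtrsim\bar v^{1-1/d}$ inside the cube. Hence $F_x'\gtrsim\min\{F_x,1-F_x\}^{1-1/d}$ almost everywhere. Integration gives
$$
|Q_x(u)-Q_x(v)|\lesssim|u^{1/d}-v^{1/d}|+|(1-u)^{1/d}-(1-v)^{1/d}|\lesssim\min\big\{|u-v|\,\bar v^{1/d-1},\ |u-v|^{1/d}\big\}.
$$
Now $Q_x^{\mathrm P_n}(u)=Q_x(U)$ for a uniform order statistic $U$ with $\mathbb E(U-u)^2\lesssim\bar u/n+n^{-2}$. The first bound in the minimum gives (7) for $\bar u\ge1/n$, and the second gives it for $\bar u<1/n$.

For (8), write $R^b_{(i)}(x)=Q_x^G(U_{(i)})$ in law, with $U_{(i)}$ independent of $G$. Use (7) and $s\le n$ to replace $Q_x^G$ by $Q_x$. Then apply the last display and $\operatorname{Var}U_{(i)}\le\bar v_i/s$. ∎

**Proof of Proposition 4.** By (6), the $L_1$ distance between $m_{\mathrm P}$ and $\Gamma(V_df)^{-1/d}$ is $\lesssim(I)$. By (7) and Minkowski's inequality, $\big(\mathbb E(m_G(x)-m_{\mathrm P}(x))^2\big)^{1/2}\lesssim(II)$. By (8) and the conditional independence of the bags, $\big(\mathbb E(r(x)-m_G(x))^2\big)^{1/2}\lesssim(III)$. ∎

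**Proof of Proposition 5.** Put $k=4(J-1)$, $u_1=16J/s\le1/2$ and $\delta=u_1/J^2=16/(sJ)$.

*Shape of the profile.* The trigonometric formula for $\Phi_J$ gives $p_J\gtrsim1$ on $[0,\delta]$ and $p_J(u)\le\min\{1,(\delta/u)^4\}$ on $[0,u_1]$. Since $\prod_{l<J}\sin(\pi l/J)=J2^{1-J}$, we have $|\Phi_J(y)|\le(4y)^J$ for $y\ge1$. Also $s-1-k\ge s/2$. Hence, for $y=u/u_1\ge1$,
$$
p_J(u)\le e^{-8Jy}(4y)^{4J}\le e^{-2Jy}\lesssim(J^2y)^{-4}=(\delta/u)^4 .
$$
It follows that $\Gamma\asymp\delta^{1+1/d}$, $(I)\lesssim\delta^{1+2/d}$ and $(II)\lesssim n^{-1/2}\delta^{1/2+1/d}$.

*Size of the weights.* Substituting $z=u/(1-u)$ in (5) gives
$$
s\sum_{j\ge0}w_{j+1}\binom{s-1}jz^j=(1+z)^k\,\Phi_J\Big(\frac z{(1+z)u_1}\Big)^4 .
$$
The right side is a polynomial of degree at most $k$, so $w_i=0$ for $i>k+1$. On the circle $|z|=u_1$ its modulus is at most $C^J$, because $|\Phi_J(y)|\le(4+4|y|)^J$ for complex $y$. For $1\le j\le k$ we have $\binom{s-1}ju_1^j\ge((s-1)u_1/j)^j\ge1$. Cauchy's estimate therefore gives $|w_i|\le C^J/s$.

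Thus $(III)\lesssim JC^Js^{-1-1/d}B^{-1/2}$. The claim follows from Proposition 4 and (2) after enlarging $C$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** First put all weight on $k=\lceil sN^{-d/(d+2)}/2\rceil$. Proposition 4 bounds the expected regret by a constant times
$$
(k/s)^{1/d}+(Nk/s)^{-1/2}\lesssim N^{-1/(d+2)}+s^{-1/d}. \tag{9}
$$
This is the upper bound in Theorem 2.

Next let $J=\lfloor c\min\{L,n^{d/(d+2)}/s\}\rfloor$ for a small constant $c\le1/32$. If $J=0$, then (9) already has the order claimed in Theorem 1. Otherwise apply Proposition 5. Since $sJ\le n^{d/(d+2)}$, we have $(sJ/n)^{1/2}\le(sJ)^{-1/d}$. Since $L\ge J/c$, we have $C^JB^{-1/2}\lesssim C^Je^{-L/2}s^{-1/d}\lesssim(sJ)^{-1/d}$. Finally, $(sJ)^{-1/d}\lesssim(sL)^{-1/d}+n^{-1/(d+2)}$. ∎

### 5.2 Proofs Related to Section 4.2

**Proof of Proposition 6.** Let $g(z)=p(u_0z)$. In each rescaled window $I/u_0$, choose a node at which $|g|$ is smallest. We interpolate $g$ at these $q+J-1$ nodes and evaluate at $z\in[0,1]$.

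For a node of index $j\ge2$, the Lagrange basis polynomial has modulus at most
$$
\Big(\frac3{j^2-3}\Big)^q\prod_{\substack{2\le i\le J\\ i\ne j}}\frac{i^2+1}{|j^2-i^2|-1}\ \lesssim\ j^{2-2q}\prod_{\substack{1\le i\le J\\ i\ne j}}\frac{i^2}{|j^2-i^2|}\ =\ j^{2-2q}\,\frac{2(J!)^2}{(J-j)!\,(J+j)!}\ \le\ 2j^{2-2q}.
$$
The first step uses that $\sum_ii^{-2}$ and $\sum_{i\ne j}|j^2-i^2|^{-1}$ are bounded. For a node of index $1$ the modulus is $O(1)$, because these nodes are $1/q$-separated and $\prod_{i\ge2}(i^2+1)/(i^2-3)<\infty$.

At a node of index $j$ we have $|g|\le j^M\Lambda\varrho^{-d-2}$. As $M+2-2q=-2$, the interpolant is $O(\Lambda\varrho^{-d-2})$ on $[0,1]$. If $J=s$, the interpolant equals $g$ and we are done.

Suppose $J<s$. Then $B<\infty$ and $e^J\ge e+Bs^{-2/d}\ge\sqrt B\,s^{-1/d}$. By the Cauchy–Schwarz inequality,
$$
\Big|\frac1B\sum_bw_i^b\Big|\le i^2s^{1/d}\sqrt B\,\nu\le4^{i-1}s^{1/d}\sqrt B\,\nu .
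$$
The binomial theorem then gives, for complex $\zeta$ with $|\zeta|=40J^2$,
$$
|g(\zeta)|\le s^{1+1/d}\sqrt B\,\nu\,(1+5u_0|\zeta|)^{s-1}\le s^{1+1/d}\sqrt B\,\nu\,e^{J}.
$$
Every node $v$ lies in $[1,3J^2]$, so $|z-v|/|\zeta-v|\le1/12$. By Hermite's contour formula, the interpolation error at $z$ is at most
$$
2\cdot12^{-J}e^Js^{1+1/d}\sqrt B\,\nu\le2s^{1+2/d}\nu\le2\varrho^{-d-2}\nu .
$$
This proves the proposition. ∎

For a real random variable $Y$, let $\mathcal Q(Y,\lambda)=\sup_y\mathbb P(y\le Y\le y+\lambda)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that there is an absolute constant $C_0$ such that, for independent $Y_b$ and $0<\lambda_b\le\lambda$,
$$
\mathcal Q\Big(\sum_bY_b,\lambda\Big)\le C_0\lambda\Big(\sum_b\lambda_b^2\big(1-\mathcal Q(Y_b,\lambda_b)\big)\Big)^{-1/2}. \tag{10}
$$

**Proof of Proposition 7.** *Step 1: a volume bound.* Let $E$ be a measurable subset of $\mathcal X\cap\mathbb B(x,t)$. Suppose that for each value of $|y-x'|$, the values of $|y-x|$ with $y\in E$ lie in an interval of length $\lambda\le t$. We claim that
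$$
\operatorname{vol}(E)\lesssim t^d\sqrt{\lambda/t}. \tag{11}
$$
Let $\rho(y)$ be the distance from $y$ to the line through $x$ and $x'$. The part of $E$ where $\rho\le\theta t$ has volume $\lesssim\theta t^d$. In the coordinates $(|y-x|,|y-x'|)$, Lebesgue measure has density proportional to
$$
|y-x|\,|y-x'|\,\rho^{d-3}/|x-x'| .
$$
On the rest of $E$ this is $\lesssim t^{d-2}/\theta$, and the image of $E$ has area at most $2t\lambda$. Taking $\theta=\sqrt{\lambda/t}$ proves (11).

*Step 2: one bag.* Let $Y_b=\sum_lw_l^b\big(R^b_{(l)}(x)-R^b_{(l)}(x')\big)$, and let $Y_b'$ be the same statistic on a further bag drawn from $G$. We claim that for each $\gamma'>0$ there is $c'>0$ such that
$$
\mathbb P(|Y_b-Y_b'|\le c'a_b)\le\gamma'\quad\text{whenever }a_b>0, \tag{12}
$$
provided that $s/n\le c'$ in scheme (R).

Let $i$ attain the maximum defining $a_b$, and put $t=A(i/s)^{1/d}$ with $A\ge1$. By (6), (8) and Markov's inequality, $\mathbb P(R^b_{(i)}(x)>t)\lesssim1/A$.

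Call a draw in bag $b$ *single* if its data point occurs only once in the two bags. In scheme (D) every draw is single. In scheme (R), condition on the sampled indices, and let $\theta$ be the fraction of draws in bag $b$ that are not single. Then $\mathbb E\theta\le2s/n$. If $\theta\le1/2$, the bag has at least $s/2$ distinct points, and their order by distance from $x$ is uniformly random. A point of multiplicity $k$ then occupies position $i$ with probability at most $2k/s$. So the $i$-th neighbor fails to be single with probability at most $2\mathbb E\theta\le4s/n$.

Now fix a single draw $X$ and condition on all other points in the two bags. On the event that $X$ is the $i$-th neighbor of $x$,
$$
Y_b-Y_b'=w_i^b|X-x|+\chi(|X-x'|)
$$
for a function $\chi$ determined by the other points. Hence (11) applies with $\lambda=2c's^{-1/d}i^{-2}$. Summing over the $s$ draws bounds the remaining probability by $Cst^d\sqrt{\lambda/t}\lesssim A^d\sqrt{c'}$. Choosing $A$ large and then $c'$ small proves (12).

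*Step 3: all bags.* Take $\gamma'=\gamma^2/100$ and discard the bags with $a_b=0$. Let $\mathcal Q_b=\mathcal Q(Y_b,c'a_b)$, computed conditionally on $G$. By (12), $\mathbb E\mathcal Q_b^2\le\gamma'$. Put $\sigma=B\nu=(\sum_ba_b^2)^{1/2}$ and $\theta_0=\gamma/(4C_0)$.

If some $a_b$ exceeds $\theta_0\sigma$, then $\mathcal Q(\sum_{b'}Y_{b'},c'\theta_0\sigma)\le\mathcal Q_b$, whose expectation is at most $\gamma$.

Otherwise, Markov's inequality shows that with probability at least $1-8\gamma'$, the bags with $\mathcal Q_b\le1/2$ carry at least half of $\sigma^2$. On this event, (10) gives $\mathcal Q(\sum_bY_b,c'\theta_0\sigma)\le2C_0\theta_0=\gamma/2$.

Since $r(x)-r(x')=B^{-1}\sum_bY_b$, the proposition follows in both cases. ∎

### 5.3 Proofs Related to Section 3.1

It remains to prove the lower bound in Theorem 1.

*Step 1: the random density.* For a center $z$, a radius $\ell$ and a unit vector $e$, define the dipole
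$$
\psi_{z,\ell,e}(y)=\langle e,\xi\rangle\,(1-|\xi|)_+,\qquad\xi=(y-z)/\ell .
$$
It has integral zero, is bounded by $1/4$, and is $1/\ell$-Lipschitz. For dyadic $\ell\le1/2$, divide $\mathcal X$ into cubes of side $2\ell$. A *layer* of radius $\ell$ is a sum of dipoles, one in the ball inscribed in each cube, with independent uniform directions.

Let $h\le1/100$ be dyadic, and let $a=c_0h$. Let $f$ be the sum of the constant $1$ and the following independent layers:

* a *signal layer* of radius $h$, multiplied by $a$;
* for each dyadic $\ell\le\varrho$, a *probe layer* of radius $\ell$, multiplied by $\alpha_\ell=a(\ell/\varrho)^2/100$.

If $c_0$ is small and $h\le\varrho$, every realization lies in $\mathcal F$.

Call a pair $(x,x')$ *admissible* if it has the following properties:

* $x'\in[0,0.2]^d$, and $x'$ lies in no signal ball;
* $x\in[0.4,0.6]^d$, and $h/4\le|x-z|\le h/2$ for the center $z$ of a signal ball;
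* $x-z$ makes an angle at most $0.1$ with some unit vector $\omega\perp x'-z$.

The admissible pairs have measure $\gtrsim1$. Fix one, together with $\omega$.

Say that the signal dipole at $z$ is in state $+$ if its direction is within angle $0.1$ of $\omega$. Reflection in the hyperplane $z+\omega^\perp$, which contains $x'$, takes it to state $-$. Its value at $x$ is at least $1/6$ in state $+$ and at most $-1/6$ in state $-$. The probe layers sum to at most $a/300$ in absolute value. Therefore
$$
f(x)-f(x')\ge a/8\ \text{ in state }+,\qquad f(x)-f(x')\le-a/8\ \text{ in state }-. \tag{13}
$$

*Step 2: the first term.* For this step only, omit the probe layers and let $h$ be a small multiple of $N^{-1/(d+2)}$. The Kullback–Leibler divergence between the two states is $O(a^2h^d)$ per observation. So the two laws of $2N$ observations have total variation distance at most $1/2$. For any score based on them, the probabilities of misranking or tying $(x,x')$ in the two states add up to at least $1/2$.

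The prior is invariant under the reflection, and state $+$ has probability $\gtrsim1$. By (1) and (13), every score based on $2N$ observations, possibly randomized, satisfies
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}(r)\gtrsim N^{-1/(d+2)}. \tag{14}
$$
This applies to (3), which uses at most $N$ data points.

From now on, let $h\in(\varrho/(2K),\varrho/K]$ be dyadic. The large constant $K$ is chosen last, and no implicit constant depends on it. We prove that the regret averaged over the prior is $\gtrsim h$. Since $\varrho\asymp(sL)^{-1/d}$, this gives the theorem.

In scheme (R) we may assume by (14) that $n\ge h^{-d-2}$. Then $nu_0\ge K^d$ and $s/n\le K^{-d}$. We may also assume that $\Lambda+\nu>0$. Otherwise Proposition 6 gives $r\equiv0$, and every pair is tied.

*Step 3: choice of a probe.* Let $I$ be a window attaining the maximum in $\Lambda$, and let $j=j(I)$. Let $\ell$ be the largest dyadic number below $c_1\varrho j^{-2}$, for a small constant $c_1$.

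Remove the probe layer of radius $\ell$ from $f$. Let $t$ be the radius at which the resulting mass of $\mathbb B(x,t)$ equals the midpoint of $I$. Then $t\asymp\varrho j^{2/d}\lesssim\kappa^{1/d}$. We fix $\kappa$ so small that $t\le1/1000$, and we take $K$ so large that $t\ge10h$. The radius $t$ does not depend on the removed layer. It does not depend on the signal dipole at $z$ either, since that dipole has integral zero and is supported in $\mathbb B(x,2h)$.

Fix a unit vector $e_0\perp x'-x$. The *probe* is the dipole of the removed layer whose cube contains $x+te_0$. Let $z'$ be its center. Its ball lies between the spheres about $x$ of radii $t_\pm=t\pm(1+\sqrt d)\ell$, and it is disjoint from $\mathbb B(x,2h)$ and from $x'$.

Restoring the layer changes the mass of $\mathbb B(x,t_\pm)$ by $O(\ell t^{d-1})$, since only dipoles meeting the sphere contribute. Passing from $t$ to $t_\pm$ has an effect of the same order, and $\ell t^{d-1}\lesssim c_1u_0$. Hence, for small $c_1$,
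$$
\mathrm P(\mathbb B(x,t_-))\text{ and }\mathrm P(\mathbb B(x,t_+))\text{ lie in the middle half of }I. \tag{15}
$$

Choose a unit vector $\omega'\perp x'-z'$ within angle $0.1$ of $e_0$. The probe is in state $+$ if its direction is within angle $0.1$ of $\omega'$. Reflection in $z'+\omega'^\perp$ takes it to state $-$.

Condition on all directions except those of the signal dipole and the probe. These two remain independent and uniform, so both are in state $+$ with probability $\gtrsim1$. Fix such directions. The two reflections produce four densities $f^{\sigma\tau}$, where $\sigma$ is the state of the signal and $\tau$ is the state of the probe.

*Step 4: coupling.* The difference $f^{++}-f^{-+}$ is supported in the signal ball, is odd under its reflection, and is positive on the side of $\omega$. Draw $X\sim f^{++}$ and reflect it with probability $(f^{++}-f^{-+})_+(X)/f^{++}(X)$. The result has density $f^{-+}$. The same construction applies in the probe ball. As the two balls are disjoint, this couples all four laws.

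The signal moves mass $\asymp ah^d$. The probe moves mass $\asymp\alpha_\ell\ell^d$. If the probe moves $y$ to $y^*$, then
$$
|y-x|^2-|y^*-x|^2=4\langle y-z',\omega'\rangle\langle z'-x,\omega'\rangle>0,\qquad\langle z'-x,\omega'\rangle\asymp t .
$$
So the probe only decreases distances to $x$, and the mean decrease is $\asymp\alpha_\ell\ell^{d+1}$.

Apply this coupling to each observation, and use the same bag indices in all four cases. Let $Z^{\sigma\tau}$ be the resulting values of $r(x)-r(x')$. Both mirrors contain $x'$, so $r(x')$ is the same in all four cases.

By (13), the pair is ranked strictly correctly in all four cases only if $Z^{+\tau}<0<Z^{-\tau}$ for both values of $\tau$. With $\Delta=\max_\tau|Z^{+\tau}-Z^{-\tau}|$, this implies
$$
|Z^{++}|\le\Delta\qquad\text{and}\qquad|Z^{++}-Z^{+-}|\le\Delta . \tag{16}
$$
It suffices to show that (16) fails with probability at least $1/2$. Indeed, the prior is invariant under both reflections, so (1) and (13) then give average regret $\gtrsim a\asymp h$.

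Below, an event is called *likely* if its probability is at least $0.99$. We intersect fewer than fifty such events.

*Step 5: the effects of the reflections.* Let $G$ now denote the joint law of the four coupled versions of a draw. This is the population law in scheme (D) and the empirical law in scheme (R).

Consider a reflection in a ball of radius $\lambda$ that moves $G$-mass $\pi_1$. Suppose that this ball lies inside a ball about $x$ of $G$-mass $\pi_2$. Let $T_1\le T_2$ be the corresponding numbers of draws in bag $b$. Only the first $T_2$ distances to $x$ can change, and sorting is a contraction in $\ell_1$. So the weighted distance of the bag changes by at most $2\lambda T_1T_2^2s^{1/d}a_b$. Moreover, $\mathbb E[T_1^2T_2^4\mid G]\le\mathbb E[T_1T_2^5\mid G]\lesssim s\pi_1(1+s\pi_2)^5$. The change in $r(x)$ therefore has conditional variance at most a constant times
$$
\nu^2\,(\lambda s^{1/d})^2\,s\pi_1\,(1+s\pi_2)^5 . \tag{17}
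$$

For the signal, take $\pi_2$ to be the mass of $\mathbb B(x,2h)$. By Markov's inequality, it is likely that $\pi_1\lesssim h^{d+1}$ and $\pi_2\le u_0$. The quantile functions before and after the reflection then differ only on $[0,u_0]$, and their $L_1$ distance is at most $2h\pi_1$. By (4) and Proposition 6, the conditional mean of $r(x)$ changes by at most
$$
Ch^{d+2}\max_{[0,u_0]}|p|\lesssim K^{-4}(\Lambda+\nu).
$$
Since $sh^d\le K^{-d}$, the quantity (17) is $O(K^{-4}\nu^2)$. Hence it is likely that
$$
\Delta\lesssim K^{-4}\Lambda+K^{-2}\nu . \tag{18}
$$

For the probe, suppose that we are in scheme (D), or that
$$
n\ge C_1h^{-d-1}j^{2d+4} \tag{19}
$$
for a large constant $C_1$. Condition (19) makes $n\alpha_\ell\ell^d$ and $nu_0/j^2$ large. By (15) and Chebyshev's inequality, the following statements are then likely, and in scheme (D) they are certain:

* the $G$-masses of $\mathbb B(x,t_\pm)$ lie in $I$;
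* the moved mass is $\lesssim\alpha_\ell\ell^d$;
* the $G$-mean decrease of the distance to $x$ is $\gtrsim\alpha_\ell\ell^{d+1}$.

The difference of the two quantile functions is thus nonnegative, is supported in $I$, and has integral $\gtrsim\alpha_\ell\ell^{d+1}$. If $\Lambda>0$, then $p$ has constant sign on $I$. By (4), the conditional mean of $r(x)$ changes in absolute value by at least
$$
c\,\alpha_\ell\ell^{d+1}\min_I|p|\gtrsim K^{-1}j^{M-2d-6}\Lambda\ge K^{-1}\Lambda .
$$
In (17) we now have $(\ell s^{1/d})^2\lesssim j^{-4}$, $s\pi_1\lesssim j^{-2d}$ and $s\pi_2\lesssim j^2/J\le j$. The conditional variance is therefore $O(\nu^2)$. Hence it is likely that
$$
|Z^{++}-Z^{+-}|\ge cK^{-1}\Lambda-C\nu . \tag{20}
$$

*Step 6: three cases.*

(a) Suppose that $\Lambda\le K^2\nu$. Then $\nu>0$, and (18) gives $\Delta\lesssim K^{-2}\nu$. By Proposition 7, it is likely that $|Z^{++}|\gtrsim\nu$. So (16) fails for large $K$.

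(b) Suppose that $\Lambda>K^2\nu$, and that we are in scheme (D) or (19) holds. Then (18) and (20) give $\Delta\lesssim K^{-4}\Lambda$ and $|Z^{++}-Z^{+-}|\gtrsim K^{-1}\Lambda$. So (16) fails for large $K$.

(c) Suppose that $\Lambda>K^2\nu$, that we are in scheme (R), and that (19) fails. Together with $n\ge h^{-d-2}$, the failure of (19) gives $n\lesssim j^{2(d+2)^2}$, that is, $j^M\gtrsim n^8$.

The function $m_{\mathrm P_n}$ is itself a score of the form (3), on the single bag $D_n$, with weights $W_i=\int_{(i-1)/n}^{i/n}p$. The window $I$ has length at least $u_0/q\ge2/n$. So some $i$ satisfies $|W_i|\ge\min_I|p|/n\ge j^M\Lambda/n$. Apply Proposition 7 to this score in scheme (D), under $f^{++}$. It is likely that
$$
|m_{\mathrm P_n}(x)-m_{\mathrm P_n}(x')|\gtrsim n^{-4}j^M\Lambda\gtrsim n^4\Lambda .
$$
The weighted distance of bag $b$ is bounded by $\sqrt d\,s^{3+1/d}a_b$. So it is likely that $Z^{++}$ is within $O(n^4\nu)=O(n^4\Lambda/K^2)$ of its conditional mean. Hence $|Z^{++}|\gtrsim\Lambda$, whereas $\Delta\lesssim K^{-4}\Lambda$. Again (16) fails for large $K$.

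This completes the proof of Theorem 1. ∎

### 5.4 Proofs Related to Section 3.2

**Proof of Theorem 2.** The upper bound is (9). By (14), only the last assertion remains to be proved. Indeed, $s^{-1/d}\lesssim N^{-1/(d+2)}$ when $N\le Cs^{1+2/d}$, and otherwise we can condition on the independent sample.

Let $1/h$ be an integer with $h\asymp\delta s^{-1/d}$, where $\delta$ is a small constant. Let $a=c_0h$ and
$$
f(y)=g(y)+a\cos(2\pi y_1/h),\qquad g(y)=1+a(1/2-y_1).
$$
Then $f\in\mathcal F$ for small $c_0$. Let $z_0$ be the center of the cube and $z_1=z_0+(1/4,0,\dots,0)$. For a small constant $\eta$, we claim that
$$
Q_x(u)-Q_{x'}(u)\ge ca\,u^{1/d}-Cah\qquad\text{for }x\in\mathbb B(z_1,\eta),\ x'\in\mathbb B(z_0,\eta),\ u\in(0,1). \tag{21}
$$

First let $u\le V_d3^{-d}$. Over a full ball of radius $t$, the average of $g$ is its value at the center, and the integral of the cosine is $O(t^{d-1}\min\{t,h\})$. The relevant balls about $x'$ lie in the cube. For balls about $x$, intersecting with the cube only lowers the mass. Therefore
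$$
Q_x(u)\ge\Big(\frac u{V_dg(x)}\Big)^{1/d}-Cah,\qquad Q_{x'}(u)\le\Big(\frac u{V_dg(x')}\Big)^{1/d}+Cah .
$$
Since $g(x')-g(x)\ge a/8$, this gives (21).

For $u\ge V_d3^{-d}$, consider first the uniform density. Cut a ball into chords parallel to the first axis. If a chord of half-length $l$ meets the cube, it does so in length $2\min\{l,1/2\}$ when the center is $z_0$, and in length $\min\{l,1/4\}+\min\{l,3/4\}$ when the center is $z_1$. The second length is never larger, and it is smaller for $1/4<l<3/4$. Such chords have positive measure for each radius in $[1/3,\sqrt d/2]$. Hence $Q_{z_1}-Q_{z_0}$ is continuous and positive on $[V_d3^{-d},1]$. Its positive lower bound persists when $\eta$ and $c_0$ are small. This proves (21).

For weights in $\mathcal W_s$, the profile is a mixture of the densities $\beta_i$. So (21) gives $m_{\mathrm P}(x)-m_{\mathrm P}(x')\gtrsim as^{-1/d}$ when $\delta$ is small. The proof of Proposition 4 also gives
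$$
\mathbb E\big(r(y)-m_{\mathrm P}(y)\big)^2\lesssim s^{1-2/d}/N\qquad\text{for all }y\in\mathcal X .
$$
If $N\ge Cs^{1+2/d}$ with $C$ large, Chebyshev's inequality yields $r(x)>r(x')$ with probability at least $1/2$.

Now restrict to the pairs for which the cosine is at least $1/2$ at $x$ and at most $-1/2$ at $x'$. They have measure $\gtrsim1$ and satisfy $f(x)-f(x')\ge a/2$. By (1), the expected regret is $\gtrsim a\asymp s^{-1/d}$. ∎

**Proof of Theorem 3.** We first bound the average distances in one auxiliary bag. About each point, draw the open ball whose radius is half its $i$-distance. If several of these balls share a point, all their centers lie in the double of the largest one. So no point is covered more than $i$ times. Comparing volumes and applying Jensen's inequality gives $\overline R_i\lesssim(i/s)^{1/d}$.

For the reverse bound, let $T_i$ count the ordered pairs of distinct points within distance $t_i=c(i/s)^{1/d}$. In the Hoeffding decomposition of $T_i$, the constant and linear parts are bounded by $Cs^2t_i^d\le si/4$ for small $c$. The degenerate part has variance $O(si)$. Hence $\mathbb P(T_i>si/2)\lesssim1/(si)$.

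Call $b$ *good* if $T_i\le si/2$ in its auxiliary bag for all powers of two $i<s$. The fraction $\phi$ of indices $b$ that are not good satisfies $\mathbb E\phi\lesssim1/s$. For good $b$ and such $i$, at most half of the points have $i$ others within distance $t_i$, so $\overline R_{i+1}\ge t_i/2$. Since $\overline R_1=0$ and $\overline R_i$ is nondecreasing in $i$,
$$
A(t):=\#\{i:\overline R_i<t\}\asymp\min\{s,1+st^d\}\qquad\text{for all }t>0 .
$$

By the optimality conditions for SRM (Cai et al., 2025, Section 2.3, following Anava and Levy, 2016), $w_i^b$ is proportional to $(\mu-\overline R_i)_+$, where
$$
\sum_i(\mu-\overline R_i)_+^2=(\log s)/B .
$$
For good $b$ this gives $\mu^2A(\mu)\asymp(\log s)/B$. Solving for $\mu$ yields
$$
A(\mu)\asymp k:=\max\big\{1,\ s((\log s)/n)^{d/(d+2)}\big\}.
$$
Thus $w^b$ is supported on the first $O(k)$ indices, and $w_i^b\le2/A(\mu/2)\lesssim1/k$.

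Condition on the weights and suppose that $\phi\le1/2$. Apply Proposition 4 to the contribution of the good bags. For it, $\Gamma\asymp(k/s)^{1/d}$, $(I)\lesssim(k/s)^{2/d}$ and $(III)\lesssim n^{-1/2}(k/s)^{1/d-1/2}$. The other bags add at most $\sqrt d\,\phi$ to the score. By (2), the conditional expected regret is at most a constant times
$$
(k/s)^{1/d}+(nk/s)^{-1/2}+\phi s^{1/d}.
$$
This bound is trivial when $\phi>1/2$. Taking expectations and using $s^{1/d-1}\le s^{-1/d}$ completes the proof. ∎

## 6 Conclusion

We determined the worst-case AUC regret of bagged weighted $k$-distances for every bag size and every number of bags. With nonnegative weights, the resolution is limited by the spacing of the points in one bag, and BRDAD essentially reaches this limit. With fixed real weights, a bag of size $s$ acts like one of size $sL$, and no better. It remains open whether the lower bound of Theorem 1 extends to signed weights learned from the data.
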